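# When does the specular reflection loss control the error of a neural network solution to the linear transport equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network solvers for the linear transport equation impose specular reflection through a boundary penalty. For every boundary sampling measure and every $1\le p\le2$, we identify the best constant in the bound of the squared $L^p$ error by the loss. It is a norm of a sum along billiard trajectories, exactly for free streaming and up to an explicit factor in a medium. The uniform penalty controls the $L^2$ error in Lipschitz domains. The flux-weighted penalty does so in a convex domain only if the domain is a polytope, and in every $C^3$ domain it controls the $L^p$ error exactly when $p<3/2$. Between touching spheres the uniform penalty fails, and an explicit weight repairs it. Between touching rods, no sampling distribution controls the $L^2$ error.

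## 1. Introduction

A physics-informed neural network [21] is trained by minimizing the residuals of an equation and of its initial and boundary conditions. The exact solution $\psi$ is unknown, so the value of the loss is the main evidence that a network $u$ is accurate. This evidence rests on an inequality
$$\sup_{0\le t\le T}\|u(t)-\psi(t)\|_{L^p}^2\le K\,\mathrm{Loss}(u),\tag{1.1}$$
with $K$ independent of the network.

For the linear transport equation with inflow data, Chen, Liu and Mu [6] obtain (1.1) with $p=2$ by an energy estimate. They also define a loss for specular reflection, and state without proof that this case is similar [6, Remark 4.5]. The two cases differ in an essential way. A trajectory meets an inflow boundary once. It can meet a mirror arbitrarily often, and it picks up a new residual each time. In the energy identity, the residual is then multiplied by the unknown trace of the error. We therefore ask: *for which walls, and for which distributions of boundary sampling points, does the specular loss control the error?*

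Error estimates for transport with inflow data appear in [14, 17, 20], and for the Boltzmann equation on the torus in [1]. Reflecting walls are treated in [11] for a kinetic Fokker–Planck equation on an interval. For the periodic BGK model, the standard loss fails because of large velocities [13], a mechanism that is absent here. In least-squares methods the usual boundary weight is the flux $|\Omega\cdot n|$ [15]. Dang et al. [9] use this weight on reflecting walls too. They prove an estimate for the steady problem with vacuum data and leave the reflecting case open [9, Remark 3.3]. We know of no earlier necessary and sufficient condition for (1.1) with reflecting walls.

We show the following.

1) The loss can be driven to zero for all $L^2$ data, with no smoothness of the solution (Theorem 4.4).

2) The best constant in (1.1) is given by a sum over the reflections of a billiard trajectory. When it is infinite, there are networks whose loss tends to zero while their error tends to infinity (Theorem 4.5).

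3) Some boundary sampling distribution gives (1.1) if and only if the number of reflections belongs to $L^p$. In that case an optimal one is explicit (Theorem 4.7).

4) The admissible exponents can be found exactly for convex polytopes, smooth domains, touching spheres and touching rods (Table 1). In particular, the estimate of [6] extends to specular reflection in Lipschitz domains but not in general.

Several of our tools are classical. Lemma 4.2 is a form of Santaló's formula, with the usual recurrence argument (see [8, Chapter 6]). The multiplier in Lemma 5.1 is the one behind kinetic trace estimates with weight $|\Omega\cdot n|^2$, and Theorem 5.3(i) is essentially dual to such an estimate. For trace theory see [5, 16] and the recent sharp results in [18]. We also use Guo's velocity lemma [10], Klee's characterization of polyhedra [12] and Sinai's collision bound [22]. The divergence of a second moment at a planar cusp, which underlies the result for rods, is familiar from dispersing billiards [3].

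Section 2 describes the model and Section 3 the loss. Section 4 contains the general results, which Section 5 applies to specific geometries. Section 6 concludes.

## 2. The transport equation

Let $X\subset\mathbb R^3$ be a bounded open set whose boundary has finite two-dimensional Hausdorff measure $dS$. We assume there is a closed set $\Sigma\subset\partial X$ of zero area such that, near each point of $\partial X\setminus\Sigma$, the set $X$ is the region below a Lipschitz graph. This allows cusps; a similar class is used in [7].

At points of $\partial X\setminus\Sigma$ where the graph is differentiable, let $n_x$ be the outward unit normal and $\mathcal R\Omega=\Omega-2(\Omega\cdot n_x)n_x$. Let $\gamma_\pm$ be the set of pairs $(x,\Omega)$ with such an $x$ and $\pm\Omega\cdot n_x>0$. Fix $T>0$ and put
$$M=X\times\mathbb S^2,\qquad \Gamma=(0,T)\times\gamma_-,\qquad dm=dt\,dS\,d\Omega,\qquad a=|\Omega\cdot n_x|.$$
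Points of $M$ are written $z=(x,\Omega)$. We write $\|\cdot\|_p$ for the norm of $L^p(M)$, and $\|f\|_{\infty,p}=\sup_{0\le t\le T}\|f(t)\|_p$. The jump of $u$ at a reflection is
$$Ju(t,x,\Omega)=u(t,x,\Omega)-u(t,x,\mathcal R\Omega),\qquad (t,x,\Omega)\in\Gamma .$$

We study
$$\partial_t\psi+\Omega\cdot\nabla_x\psi=\mathcal L\psi+\mathcal Q,\qquad \psi(0)=\psi_0,\qquad J\psi=0,\tag{2.1}$$
where $\psi_0\in L^2(M)$, $\mathcal Q\in L^2((0,T)\times M)$ and
$$\mathcal L\psi=\sigma_s(x)\int_{\mathbb S^2}g(x,\Omega\cdot\Omega')\psi(x,\Omega')\,d\Omega'-\sigma_t(x)\psi .$$
The coefficients are measurable, with $0\le\sigma_s\le\sigma_t\le\sigma_*$, $g\ge0$ and $\int g\,d\Omega'=1$. Thus $\mathcal L$ is self-adjoint on $L^2(M)$. On every $L^p(M)$, the operator $\mathcal L+\sigma_*$ preserves positivity and has norm at most $\sigma_*$, so $\|\mathcal L\|\le2\sigma_*$. We set
$$\kappa=1+2\sigma_*T.$$
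The solution $\psi$ is the mild solution, recalled in Section 4.1.

## 3. The neural network approach

Fix a non-polynomial activation function $\bar\sigma\in C^1(\mathbb R)$. A *network* is a finite sum
$$u(t,x,\Omega)=\sum_i c_i\,\bar\sigma\big(\mathbf k_i\cdot(t,x,\Omega)+b_i\big).$$
The proofs use only that networks are $C^1$ and satisfy Lemma 4.1. They apply to every architecture with these two properties.

### 3.1. Definition of loss functions

The residual of $u$ is the triple
$$d(u)=(d_{\rm ic},d_{\rm ge},d_{\rm bc})=\big(u(0)-\psi_0,\ \ \partial_tu+\Omega\cdot\nabla_xu-\mathcal Lu-\mathcal Q,\ \ Ju\big).$$
Let $P$ be a finite Borel measure on $\Gamma$. It represents the distribution of the boundary sampling points, multiplied by the penalty parameter. Let $\|\cdot\|_P$ be the norm of
$$\mathcal H_P=L^2(M)\times L^2((0,T)\times M)\times L^2(\Gamma,P).$$
The total loss is
$$\mathrm{Loss}_P(u)=\|d(u)\|_P^2=\int_M d_{\rm ic}^2\,dz+\int_0^T\!\!\int_M d_{\rm ge}^2\,dz\,dt+\int_\Gamma|Ju|^2\,dP .$$

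Let $K_p(P)$ be the least constant such that
$$\|u-\psi\|_{\infty,p}^2\le K_p(P)\,\mathrm{Loss}_P(u)\quad\text{for all networks }u,$$
with $K_p(P)=\infty$ if there is none. Multiplying $P$ by a positive constant does not affect whether $K_p(P)$ is finite.

We call $P=m$ the *uniform* penalty and $P=am$ the *flux* penalty. The specular loss of [6] integrates over both $\gamma_-$ and $\gamma_+$, so it is the case $P=2m$.

## 4. Main results

We first show that networks can approximate any prescribed residual. We then find the residual that produces the largest error.

### 4.1. Preliminaries

**Lemma 4.1** ([19, Theorem 4.1]). *On any compact set, a function in $C^1(\mathbb R^7)$ can be approximated by networks uniformly together with its first derivatives.*

Let $\Phi_tz$ be the billiard trajectory starting from $z\in M$, and let $N(z)$ be its number of reflections during $(0,T)$. Let $\zeta_k(z)=(t_k,x_k,\Omega_k)\in\Gamma$ record the time, the position and the new direction at the $k$-th reflection. Sums over $k$ run from $1$ to $N(z)$.

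**Lemma 4.2.** *For almost every $z$, the trajectory is defined for all times and has finitely many reflections in bounded intervals. The flow $\Phi_t$ preserves $dz$, and for Borel $F\ge0$,*
$$\int_M\sum_kF(\zeta_k(z))\,dz=\int_\Gamma F\,a\,dm.\tag{4.1}$$
*Almost every $\zeta\in\Gamma$ is a reflection of exactly one trajectory, whose initial state we call $Z(\zeta)$.*

**Proof.** Fix $\Omega$. The projection of $\partial X$ onto $\Omega^\perp$ has Jacobian $a$. By the area formula, almost every line parallel to $\Omega$ meets $\partial X$ in finitely many points, and each of them is a transversal entry or exit. Moreover, on both $\gamma_-$ and $\gamma_+$, the measure $d\nu=a\,dS\,d\Omega$ corresponds to Lebesgue measure on lines times counting measure on their chords.

Let $\tau(\eta)>0$ be the length of the chord entering at $\eta\in\gamma_-$. Up to null sets, $M=\{(\eta,s):0<s<\tau(\eta)\}$ with $dz=d\nu\,ds$. Passage from entry to exit preserves $\nu$, and so does $\mathcal R$. Their composition $B$ is therefore an invertible measure-preserving map of the finite measure space $(\gamma_-,\nu)$. Poincaré recurrence gives $\sum_{i\ge1}\tau(B^{\pm i}\eta)=\infty$ almost everywhere. Hence $\Phi_t$ is the suspension flow of $B$ under $\tau$, which is complete and preserves $dz$.

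For $z=(\eta,s)$, the $k$-th reflection has state $\eta'=B^k\eta$. As $s$ varies, its time ranges over $(S_{k-1},S_k)$, where $S_k=\sum_{i=1}^k\tau(B^{-i}\eta')$. For almost every $\eta'$, these intervals partition $(0,\infty)$ up to their endpoints. Changing variables to $\eta'$ and summing over $k$ proves (4.1) and the last assertion. ∎

The operators $U(t)f=f\circ\Phi_{-t}$ are isometries of every $L^p(M)$. The mild solution of (2.1) is the unique $\psi\in C([0,T];L^2(M))$ with
$$\psi(t)=U(t)\psi_0+\int_0^tU(t-s)(\mathcal L\psi+\mathcal Q)(s)\,ds.\tag{4.2}$$

For a triple $d\in\mathcal H_m$, define the accumulated residual $G_d$ by
$$G_d(t,\Phi_tz)=d_{\rm ic}(z)+\int_0^td_{\rm ge}(s,\Phi_sz)\,ds+\sum_{t_k<t}d_{\rm bc}(\zeta_k).\tag{4.3}$$
By (4.1), the map $d\mapsto G_d$ is bounded from $\mathcal H_m$ to $C([0,T];L^1(M))$. Let $e_d$ be the unique solution in the latter space of
$$e_d(t)=G_d(t)+\int_0^tU(t-s)\mathcal Le_d(s)\,ds.\tag{4.4}$$

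**Lemma 4.3.** *For $u\in C^1$ we have $u-\psi=e_{d(u)}$. For $d\in\mathcal H_m$ and $1\le p\le\infty$,*
$$\kappa^{-1}\|G_d\|_{\infty,p}\le\|e_d\|_{\infty,p}\le\kappa\|G_d\|_{\infty,p}.\tag{4.5}$$
*If all components of $d$ are nonnegative, then $e_d\ge\exp(-\sigma_*T)\,G_d$.*

**Proof.** The function $t\mapsto u(t,\Phi_tz)$ jumps by $Ju(\zeta_k)$ at time $t_k$. Integrating it between reflections and subtracting (4.2) shows that $u-\psi$ solves (4.4).

The first inequality in (4.5) follows directly from (4.4). For the second, let $W(t)$ be the semigroup obtained from $U(t)$ by adding $\mathcal L$ to its generator. The Dyson series for the perturbation $\mathcal L+\sigma_*$ represents $\exp(\sigma_*t)W(t)$ and has norm at most $\exp(\sigma_*t)$. So $W(t)$ is a contraction of each $L^p(M)$. The solution of (4.4) is
$$e_d(t)=G_d(t)+\int_0^tW(t-s)\mathcal LG_d(s)\,ds,$$
which gives the second inequality.

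Finally, $\exp(\sigma_*t)e_d$ solves (4.4) with $\mathcal L+\sigma_*$ in place of $\mathcal L$ and $\exp(\sigma_*t)d$ in place of $d$. If $d\ge0$, every term of its Neumann series is nonnegative, and the first is at least $G_d$. ∎

### 4.2. Convergence of the loss function

In [6] the loss is made small by approximating a solution that is assumed to be $C^1$. A duality argument removes this assumption and gives more.

**Theorem 4.4.** *For every finite Borel measure $P$ on $\Gamma$, the residuals of networks are dense in $\mathcal H_P$. In particular, there are networks $u_j$ with $\mathrm{Loss}_P(u_j)\to0$.*

**Proof.** The data only translate the set of residuals, so we may take $\psi_0=\mathcal Q=0$. By Lemma 4.1 we may replace networks by $C^1$ functions. Let $(\phi_0,\phi,\phi_b)\in\mathcal H_P$ be orthogonal to all their residuals, and extend $\phi$ and $\mathcal L\phi$ by zero. Orthogonality says that, as distributions on $\mathbb R\times\mathbb R^3\times\mathbb S^2$,
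$$(\partial_t+\Omega\cdot\nabla_x)\phi=\phi_0\,\delta_{t=0}-\mathcal L\phi+\phi_bP-\mathcal R_\#(\phi_bP).\tag{4.6}$$
The four terms on the right are finite measures. They are carried by the disjoint sets $\{0\}\times M$, $(0,T)\times M$, $\Gamma$ and $\mathcal R\Gamma$.

In the coordinates $(t,y,\Omega)$ with $y=x-t\Omega$, the left side is $\partial_t\phi$. We use the slicing theorem [2, Section 3.11]. If $\phi$ is integrable and $\partial_t\phi$ is a finite measure, then $\phi(\cdot,y,\Omega)$ has bounded variation for almost every $(y,\Omega)$. Moreover, $\partial_t\phi$ and its total variation are the integrals, with respect to $dy\,d\Omega$, of the corresponding measures on the lines.

Thus, on almost every line, $\phi$ is absolutely continuous inside $(0,T)\times M$, with derivative $-\mathcal L\phi$. Its limit at $t=T$ is zero, because (4.6) has no mass on $\{T\}\times M$. It also has one-sided limits $\phi_-$ at entries and $\phi_+$ at exits.

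The map $(t,x)\mapsto x-t\Omega$ on $\mathbb R\times\partial X$ has Jacobian $a$. Restricting (4.6) to $\Gamma$ and to $\mathcal R\Gamma$ therefore gives
$$\phi_bP=\phi_-\,am,\qquad \mathcal R_\#(\phi_bP)=\phi_+\,am .$$
Since $\mathcal R$ preserves $am$, we obtain $\phi_-=\phi_+\circ\mathcal R$ almost everywhere on $\Gamma$.

By (4.1), almost every trajectory avoids all the exceptional lines and reflections. Along such a trajectory $\phi$ has no jumps, so
$$\phi(t,\Phi_tz)=\int_t^T(\mathcal L\phi)(s,\Phi_sz)\,ds .$$
Hence $\|\phi(t)\|_2\le2\sigma_*\int_t^T\|\phi(s)\|_2\,ds$, and $\phi=0$ by Grönwall's inequality. The terms in (4.6) are mutually singular, so $\phi_0=0$ and $\phi_bP=0$ as well. ∎

### 4.3. Convergence of the network solution

Write $P=wm+P_s$, where $P_s$ is singular with respect to $m$. Define
$$A_P(z)=\sum_k\frac{a(\zeta_k)}{w(\zeta_k)}\in[0,\infty],\qquad \Lambda_P=1+T+A_P .$$
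For the uniform penalty, $A_m=\sum_ka(\zeta_k)$ is half the total variation of the particle's direction. For the flux penalty, $A_{am}=N$.

From now on, $1\le p\le2$ and
$$q=\frac p{2-p}\in[1,\infty],\qquad\text{so that}\qquad \frac2p=1+\frac1q .$$

**Theorem 4.5.** *For every finite Borel measure $P$ on $\Gamma$ and all data $\psi_0,\mathcal Q$,*
$$\kappa^{-2}\|\Lambda_P\|_q\le K_p(P)\le\kappa^2\|\Lambda_P\|_q .$$
*In particular, $K_p(P)=\|\Lambda_P\|_q$ when $\sigma_*=0$. If $A_P\notin L^q(M)$, there are networks $u_j$ with*
$$\mathrm{Loss}_P(u_j)\to0\qquad\text{and}\qquad\|u_j-\psi\|_{\infty,p}\to\infty .$$

**Proof.** *Upper bound.* Assume $\Lambda_P\in L^q$. For $d\in\mathcal H_{P+m}$, put
$$\ell(z)=d_{\rm ic}(z)^2+\int_0^Td_{\rm ge}(s,\Phi_sz)^2\,ds+\sum_k\Big(\frac wa\,d_{\rm bc}^2\Big)(\zeta_k).$$
Lemma 4.2 gives $\|\ell\|_1\le\|d\|_P^2$. The Cauchy–Schwarz inequality in (4.3) gives
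$$|G_d(t,\Phi_tz)|^2\le\Lambda_P(z)\,\ell(z).\tag{4.7}$$
By Hölder's inequality and (4.5),
$$\|e_d\|_{\infty,p}^2\le\kappa^2\|\Lambda_P\|_q\,\|d\|_P^2.\tag{4.8}$$
Now take $d=d(u)$.

*Lower bound.* Let $\Lambda_\varepsilon=\Lambda_{P+\varepsilon m}$. This function is integrable by (4.1), and it increases to $\Lambda_P$ as $\varepsilon\downarrow0$. For a bounded $f\ge0$ on $M$, define
$$d_{\rm ic}=f,\qquad d_{\rm ge}(t,\Phi_tz)=f(z),\qquad d_{\rm bc}=\frac{a}{w+\varepsilon}\,f\circ Z .$$
Redefine $d_{\rm bc}$ to be zero on an $m$-null set that carries $P_s$. By (4.1) and (4.3),
$$\|d\|_P^2\le\int_Mf^2\Lambda_\varepsilon\,dz,\qquad G_d(T,\Phi_Tz)=f(z)\Lambda_\varepsilon(z).$$

Theorem 4.4, applied to $P+m$, provides networks with $d(u_j)\to d$ in $\mathcal H_{P+m}$. Then $G_{d(u_j)}(T)\to G_d(T)$ in $L^1$. By Fatou's lemma and Lemma 4.3,
$$\lim_j\mathrm{Loss}_P(u_j)\le\int_Mf^2\Lambda_\varepsilon\,dz,\qquad\liminf_j\|u_j-\psi\|_{\infty,p}^2\ge\kappa^{-2}\|f\Lambda_\varepsilon\|_p^2.\tag{4.9}$$

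It remains to maximize the ratio $\|f\Lambda_\varepsilon\|_p^2\big/\int f^2\Lambda_\varepsilon$.

- If $p<2$, take $f=\Lambda_\varepsilon^{(q-1)/2}\mathbf 1_{\{\Lambda_\varepsilon\le R\}}$. The ratio equals $\|\Lambda_\varepsilon\mathbf 1_{\{\Lambda_\varepsilon\le R\}}\|_q$.
- If $p=2$, take $f=\mathbf 1_{\{\Lambda_\varepsilon>R\}}$ with $R<\|\Lambda_\varepsilon\|_\infty$. The ratio is at least $R$.

Taking the supremum over $R$ and $\varepsilon$ proves the lower bound. If $\|\Lambda_P\|_q=\infty$, the ratios are unbounded. After multiplying $f$ by a constant, the first bound in (4.9) is then as small, and the second as large, as we wish. ∎

**Remark 4.6.** An a priori bound gives a weaker estimate. Suppose $|u-\psi|\le H$. Then $|G_{d(u)}|\le\kappa H$ by (4.5). Using (4.7) only where $\Lambda_P\le\lambda$, we get
$$\|u-\psi\|_{\infty,2}^2\le\kappa^2\lambda\,\mathrm{Loss}_P(u)+\kappa^4H^2\,|\{\Lambda_P>\lambda\}|\qquad(\lambda>0).\tag{4.10}$$
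So if $w>0$ almost everywhere, uniformly bounded errors tend to zero with the loss. The rate can be worse than in (1.1); see Theorem 5.4(iii).

### 4.4. The best sampling distribution

**Theorem 4.7.** *Every probability measure $P$ on $\Gamma$ satisfies $\|A_P\|_q\ge\|N\|_p^2$. If $N\in L^p(M)$, equality holds for the probability measure*
$$dP=\|N\|_p^{-p}\,(N\circ Z)^{p-1}\,a\,dm .\tag{4.11}$$
*Consequently, a finite measure with $K_p(P)<\infty$ exists if and only if $N\in L^p(M)$.*

**Proof.** We may assume $A_P\in L^q$. The function $Y=\sum_k(w/a)(\zeta_k)$ has $\|Y\|_1\le1$ by (4.1). The Cauchy–Schwarz inequality gives $N^2\le A_PY$, and Hölder's inequality gives $\|N\|_p^2\le\|A_P\|_q$.

The measure (4.11) has mass one by (4.1). For this measure $A_P=\|N\|_p^p\,N^{2-p}\mathbf 1_{\{N>0\}}$, whose $L^q$ norm is $\|N\|_p^2$. The last assertion follows from Theorem 4.5. ∎

For $p=2$, the rule (4.11) weights a boundary point by the flux times the number of reflections on the trajectory through it.

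## 5. Examples

Table 1 summarizes this section. Its entries do not depend on $T$, the data or the medium. Below, the positive constants $c,C$ may depend on $X$, $T$ and $\sigma_*$.

| Domain | Uniform penalty | Flux penalty | Some finite $P$ |
|---|---|---|---|
| Convex polytope | $p\le2$ | $p\le2$ | $p\le2$ |
| Any $C^3$ domain | $p\le2$ | $p<3/2$ | $p\le2$ |
| Touching spheres | $p<3/2$ | $p<3/2$ | $p\le2$ |
| Touching rods | $p<4/3$ | $p<4/3$ | $p<2$ |

*Table 1. The exact set of $p\in[1,2]$ for which vanishing loss implies vanishing error in $\|\cdot\|_{\infty,p}$.*

### 5.1. Two estimates along trajectories

**Lemma 5.1.** *Let $V$ be a bounded vector field, of class $C^1$ near $\overline X\setminus\Sigma$, with $\Omega\cdot(\Omega\cdot\nabla)V\le L$ for all $\Omega\in\mathbb S^2$. Then, for almost every $z$,*
$$\sum_ka(\zeta_k)\,V(x_k)\cdot n_{x_k}\le\sup|V|+LT/2 .$$

**Proof.** Along a trajectory, $V(x)\cdot\Omega$ has derivative at most $L$ between reflections, and it jumps by $-2a\,V\cdot n$ at each reflection. Its total change is at least $-2\sup|V|$. ∎

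**Lemma 5.2.** *If $b\ge0$ on $\Gamma$ and $\sum_kb(\zeta_k)\le C_0$ almost everywhere, then*
$$|\{N>\lambda\}|\le\frac2\lambda\int_{\{b\le2C_0/\lambda\}}a\,dm\qquad(\lambda>0).$$

**Proof.** At most $\lambda/2$ reflections have $b>2C_0/\lambda$. If $N>\lambda$, at least $\lambda/2$ reflections therefore have $b\le2C_0/\lambda$. Now apply (4.1). ∎

### 5.2. Lipschitz domains

**Theorem 5.3.** *Let $X$ be a bounded Lipschitz domain.*

*(i) $K_2(m)\le C_X\kappa^2(1+T)$, where $C_X$ depends only on $X$.*

*(ii) $|\{N>\lambda\}|\le C\lambda^{-3}$, and $K_p(am)<\infty$ for $p<3/2$.*

*(iii) If $|u-\psi|\le H$, then $\|u-\psi\|_{\infty,2}^2\le CH^{1/2}\,\mathrm{Loss}_{am}(u)^{3/4}$.*

**Proof.** Glue the vertical directions of the boundary charts with a partition of unity and rescale. This gives a smooth field with $V\cdot n\ge1$ almost everywhere. Lemma 5.1 yields $A_m\le C_X(1+T)$, and Theorem 4.5 gives (i).

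Next apply Lemma 5.2 with $b=a$. Since $\int_{\{a\le s\}}a\,dm\le Cs^2$, we obtain the tail bound. Thus $N\in L^q$ for $q<3$, which corresponds to $p<3/2$.

Finally, $|\{\Lambda_{am}>\lambda\}|\le C\lambda^{-3}$ for all $\lambda>0$. Optimizing $\lambda$ in (4.10) gives (iii). ∎

### 5.3. Smooth domains

Theorem 5.3 is sharp in every smooth domain, convex or not.

**Theorem 5.4.** *Let $X$ be a bounded $C^3$ domain.*

*(i) $|\{N>\lambda\}|\ge c\lambda^{-3}$ for large $\lambda$, and $K_p(am)=\infty$ for $p\ge3/2$.*

*(ii) If $\omega\ge0$ is bounded and measurable, and $\omega(s)\to0$ as $s\to0$, then $K_2(\omega(a)m)=\infty$.*

*(iii) If $\psi$ is a $C^1$ solution, then for large $\lambda$ there is a network with*
$$|u-\psi|\le\kappa+2,\qquad\mathrm{Loss}_{am}(u)\le C\lambda^{-4},\qquad\|u-\psi\|_{\infty,2}^2\ge c\lambda^{-3}.$$

*(iv) There are networks with $\mathrm{Loss}_{am}(u_j)\to0$ for which even the angular average diverges:*
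$$\Big\|\int_{\mathbb S^2}(u_j-\psi)(T,\cdot,\Omega)\,d\Omega\Big\|_{L^2(X)}\to\infty .$$

**Proof.** Let $x_*$ be a point of $\overline X$ farthest from the origin. The principal curvatures are positive there. Take a local defining function $\xi_0$ and put $\xi=\xi_0+C\xi_0^2$ with $C$ large. In a small ball $B(x_*,2r)$, with $r<T$, we then have
$$X=\{\xi<0\},\qquad|\nabla\xi|\ge c,\qquad\nabla^2\xi\ge cI .$$
Following [10], set
$$\alpha(x,\Omega)=(\Omega\cdot\nabla\xi)^2-2\xi\,\Omega\cdot\nabla^2\xi\,\Omega\ \asymp\ (\Omega\cdot\nabla\xi)^2+|\xi| .$$
During a free flight, $\dot\alpha=-2\xi\,\nabla^3\xi(\Omega,\Omega,\Omega)$, so $|\dot\alpha|\le C\alpha$. On the wall $\alpha=|\nabla\xi|^2a^2$, which reflection does not change.

Let $z=(x,\Omega)\in M$ with $|x-x_*|<r$. For $0\le t\le r$, its trajectory stays in $B(x_*,2r)$ and satisfies $\alpha(\Phi_tz)\asymp\alpha(z)$. During each flight in this period, $\Omega\cdot\nabla\xi$ increases at rate at least $c$ and stays $O(\sqrt{\alpha(z)})$. So each flight lasts at most $C\sqrt{\alpha(z)}$. Consequently,
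$$\text{there are at least }c\,\alpha(z)^{-1/2}-1\text{ reflections with }a\asymp\sqrt{\alpha(z)}.\tag{5.1}$$

(i) The set of these $z$ with $\alpha(z)<\varepsilon^2$ has measure at least $c\varepsilon^3$. This gives the tail bound. Hence $N\notin L^3$, and Theorem 4.5 applies.

(ii) For small $\alpha(z)$, (5.1) gives $A_P(z)\ge c/\sup\{\omega(s):0<s\le C\sqrt{\alpha(z)}\}$. So $A_P\notin L^\infty$.

(iii) Let $E=\{N>\lambda\}$ and $d=(0,0,(\mathbf 1_E/N)\circ Z)$. Then $0\le G_d\le1$ and $G_d(T,\Phi_Tz)=\mathbf 1_E(z)$. Since $|E|\asymp\lambda^{-3}$,
$$|e_d|\le\kappa,\qquad\|e_d\|_{\infty,2}^2\ge c\lambda^{-3},\qquad\|d\|_{am}^2=\int_EN^{-1}\,dz\le C\lambda^{-4}.$$
Choose networks $v_j$ whose residuals for zero data converge to $d$ in $\mathcal H_m$. Since $A_m$ is bounded, (4.8) gives $\|v_j-e_d\|_{\infty,2}\to0$.

Take $\theta\in C^1(\mathbb R)$ with $|\theta'|\le1$, $|\theta|\le\kappa+1$, and $\theta(s)=s$ for $|s|\le\kappa$. Then $\|\theta(v_j)-e_d\|_{\infty,2}\to0$. Truncation does not increase the absolute value of the initial or boundary residual. The interior residual of $\theta(v_j)$ is
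$$\theta'(v_j)\big(d_{\rm ge}(v_j)+\mathcal Lv_j\big)-\mathcal L\theta(v_j).$$
It tends to zero in $L^2$, because $\theta'(v_j)\to1$ boundedly in measure. It remains to fix a large $j$ and approximate $\psi+\theta(v_j)$ using Lemma 4.1.

(iv) Let $\bar N(x)=\int N(x,\Omega)\,d\Omega$, which is finite almost everywhere. By (5.1), $\bar N(x)\ge c\log(1/|\xi(x)|)-C$ near $x_*$. So $E=\{\bar N>R\}\subset X$ has positive measure for every $R>0$.

Let $f(z)$ be the value of $\mathbf 1_E/\bar N$ at the position of $\Phi_Tz$, and take $d=(0,0,f\circ Z)$. By time reversal, the trajectory ending at $(x,\Omega)$ has $N(x,-\Omega)$ reflections. Therefore
$$\int_{\mathbb S^2}G_d(T,x,\Omega)\,d\Omega=\mathbf 1_E(x),\qquad\|d\|_{am}^2=\int_E\bar N^{-1}\,dx\le|E|/R .$$
Lemma 4.3 gives $e_d\ge\exp(-\sigma_*T)G_d$. Multiply $d$ by $R^{1/4}|E|^{-1/2}$ and approximate it in $\mathcal H_m$ by residuals of networks. Their errors converge in $\|\cdot\|_{\infty,1}$. By Fatou's lemma, one of these networks has loss at most $2R^{-1/2}$, while the norm in (iv) is at least $cR^{1/4}$. Let $R\to\infty$. ∎

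**Remark 5.5.** In the unit ball the failure is explicit. The function $\alpha=1-|x|^2+(x\cdot\Omega)^2$ is constant along trajectories. Let $\chi$ be a smooth cutoff equal to one near zero, and put
$$u=\chi(\alpha/\varepsilon^2)\,(t-x\cdot\Omega).$$
This solves the free transport equation, and $Ju=2a\chi(a^2/\varepsilon^2)$. For zero data and $\sigma_*=0$, its flux loss is $O(\varepsilon^4)$, whereas $\|u(T)\|_p^2\asymp\varepsilon^{6/p}$.

Similarly, for constant $\sigma_t>0$, the function $u=\chi(\alpha/\varepsilon^2)\exp(-\sigma_t\,x\cdot\Omega)$ solves $\Omega\cdot\nabla_xu+\sigma_tu=0$. It has $\int_{\gamma_-}a|Ju|^2=O(\varepsilon^4)$ and $\|u\|_2^2\asymp\varepsilon^3$. So the steady residual estimate of [9] does not extend to the flux penalty on a reflecting sphere.

### 5.4. Convex domains

**Theorem 5.6.** *Let $X$ be bounded, open and convex. Then $K_2(am)<\infty$ if and only if $\overline X$ is a polytope.*

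**Proof.** By Theorem 4.5, we must decide when $N\in L^\infty$.

In a convex polyhedral cone, the number of reflections of a billiard trajectory is bounded by a constant that depends only on the cone ([22]; see also [4]). For a polytope there is $r>0$ such that, in each ball of radius $r$ centred in $\overline X$, it coincides with one of finitely many such cones or with $\mathbb R^3$. Dividing $(0,T)$ into intervals shorter than $r$ shows that $N$ is bounded.

Now suppose $\overline X$ is not a polytope. For $x\in\overline X$, consider the convex cone $C_x=\{s(y-x):s\ge0,\ y\in\overline X\}$.

*Step 1: some $C_x$ is not closed.* This goes back to Klee [12], and we include a proof. Take distinct extreme points $y_j\to x_0$. A line contains at most two of them. So, along a subsequence, there is an orthonormal basis $v_1,v_2,v_3$ with
$$y_j-x_0=\sum_is_{ij}v_i,\qquad s_{1j},s_{2j}>0,\quad s_{3j}\ge0,\quad s_{2j}=o(s_{1j}),\quad s_{3j}=o(s_{2j}).$$

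Suppose all the cones are closed. Then $v_1\in C_{x_0}$. For small $\varepsilon_1>0$, the point $x_1=x_0+\varepsilon_1v_1$ lies in $\overline X$, and $C_{x_1}\supset C_{x_0}+\mathbb Rv_1$. Closedness now gives $v_2\in C_{x_1}$. In the same way we obtain $x_2=x_1+\varepsilon_2v_2\in\overline X$ with $C_{x_2}\supset C_{x_1}+\mathbb Rv_2$.

If $s_{3j}=0$ for arbitrarily large $j$, such a $y_j$ is in the relative interior of the triangle $x_0x_1x_2$. Otherwise $v_3\in C_{x_2}$, so some $x_3=x_2+\varepsilon_3v_3$ lies in $\overline X$, and $y_j$ is interior to the tetrahedron $x_0x_1x_2x_3$ for large $j$. Both cases contradict extremality.

*Step 2: $N$ is unbounded.* Choose $x_*$ and a unit vector $v\in\overline{C_{x_*}}\setminus C_{x_*}$. Consider any sequence of free flights whose initial states tend to $(x_*,v)$.

Any limit $\tau$ of their lengths satisfies $x_*+\tau v\in\overline X$, so $\tau=0$. Any limit $n$ of the normals at their endpoints is an outward supporting normal at $x_*$, so $n\cdot v\le0$. The flights arrive with positive normal velocity, so also $n\cdot v\ge0$. Hence the states after reflection again tend to $(x_*,v)$.

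By induction, for each $k$, the $k$-th reflection time tends to zero as $z\to(x_*,v)$ through states where the flow is defined. Every neighbourhood of $(x_*,v)$ meets $M$ in a set of positive measure. Thus $N\notin L^\infty$. ∎

### 5.5. Touching spheres and touching rods

We consider two geometries.

- *Spheres.* From a bounded Lipschitz domain, remove finitely many closed balls contained in it. Their interiors are disjoint and at least two of them touch. The set $\Sigma$ consists of the contact points.
- *Rods.* Make the same construction with discs in the plane, and take the product with $(0,1)$. The set $\Sigma$ consists of the closed contact segments.

Let $\delta(x)=\operatorname{dist}(x,\Sigma)$.

**Theorem 5.7.**

*(i) For spheres, each of $K_p(m)$ and $K_p(am)$ is finite if and only if $p<3/2$. For $0\le s<2$, the measure $\delta^{-s}m$ is finite, and $K_2(\delta^{-s}m)<\infty$ if and only if $s\ge1$.*

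*(ii) For rods, each of $K_p(m)$ and $K_p(am)$ is finite if and only if $p<4/3$. For every $p<2$, some finite $P$ has $K_p(P)<\infty$. However, $K_2(P)=\infty$ for every finite Borel measure $P$ on $\Gamma$.*

**Proof.** Put $\beta=2$ for spheres and $\beta=1$ for rods. At distance $\varepsilon$ from a contact, the gap has width $O(\varepsilon^2)$. Hence, for small $\varepsilon$,
$$\operatorname{area}(\partial X\cap\{\delta<\varepsilon\})\asymp\varepsilon^\beta,\qquad|X\cap\{\delta<\varepsilon\}|\le C\varepsilon^{\beta+2}.\tag{5.2}$$
In particular, $\delta^{-s}m$ is finite for $s<\beta$.

*Step 1: upper bounds.* Near a contact take $V=-\nabla\delta$. There $\delta$ is the distance to a point or a line, so it is convex and $\Omega\cdot(\Omega\cdot\nabla)V\le0$.

For spheres, place the contact at the origin and let $y$ be the centre of one of the two balls. On its surface, $|x|^2=2x\cdot y$ and $n_x=(y-x)/|y|$. Thus
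$$V\cdot n_x=\frac{|x|^2-x\cdot y}{|x||y|}=\frac{\delta}{2|y|}.$$
Glue these fields to constant transversal fields on the rest of the boundary by a partition of unity. The fields are bounded, so derivatives of the cutoffs contribute only bounded terms. For rods, carry out the same construction in the cross-section and add the field $(0,0,x_3-\frac12)$.

In both cases $V\cdot n\ge c\delta$ almost everywhere, and Lemma 5.1 gives
$$\sum_ka(\zeta_k)\,\delta(x_k)\le C.\tag{5.3}$$
For spheres, this proves $K_2(\delta^{-s}m)<\infty$ for $1\le s<2$.

Next apply Lemma 5.2 with $b=a\delta$. By (5.2), for small $\eta$,
$$\int_{\{a\delta\le\eta\}}a\,dm\le C\int_{\partial X}\min(1,\eta/\delta)^2\,dS\le C\eta^\beta\log(1/\eta).$$
So $|\{N>\lambda\}|\le C\lambda^{-\beta-1}\log\lambda$ for large $\lambda$, and $N\in L^q$ for all $q<\beta+1$. The value $q=\beta+1$ corresponds to $p=3/2$ for spheres and $p=4/3$ for rods. Since $A_m\le A_{am}=N$, the remaining finiteness claims follow from Theorems 4.5 and 4.7.

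*Step 2: lower bounds.* Let $\Gamma_\varepsilon=\Gamma\cap\{\delta<\varepsilon\}$, and let $E_\varepsilon\subset M$ be the set of initial states with a reflection in $\Gamma_\varepsilon$. For $\varepsilon<T$, each such trajectory spends time at least $\varepsilon$ in $\{\delta<2\varepsilon\}$ during $(0,T)$. Invariance of $dz$ and (5.2) give
$$|E_\varepsilon|\le\frac{4\pi T}\varepsilon\,|X\cap\{\delta<2\varepsilon\}|\le C\varepsilon^{\beta+1}.$$

Suppose $A_P$ is finite almost everywhere, so that $w>0$ almost everywhere. By (5.2), the Cauchy–Schwarz inequality and (4.1),
$$c\,\varepsilon^{2\beta}\le\Big(\int_{\Gamma_\varepsilon}a\,dm\Big)^2\le P(\Gamma_\varepsilon)\int_{\Gamma_\varepsilon}\frac{a^2}w\,dm\le P(\Gamma_\varepsilon)\int_{E_\varepsilon}A_P\,dz.\tag{5.4}$$

If $K_2(P)<\infty$, then $A_P$ is bounded, and (5.4) yields
$$P(\Gamma_\varepsilon)\ge c_P\,\varepsilon^{\beta-1}\qquad\text{with }c_P>0 .$$
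For rods this is impossible, because $P$ is finite and $\Gamma_\varepsilon$ decreases to the empty set. For spheres and $P=\delta^{-s}m$, we have $P(\Gamma_\varepsilon)\le C\varepsilon^{2-s}$, which forces $s\ge1$.

Finally, take $P=m$ in (5.4). By Hölder's inequality,
$$c\,\varepsilon^\beta\le\int_{E_\varepsilon}A_m\,dz\le C\varepsilon^\beta\,\|A_m\mathbf 1_{E_\varepsilon}\|_{\beta+1}.$$
Since $|E_\varepsilon|\to0$, this shows $A_m\notin L^{\beta+1}$. Therefore $N\notin L^{\beta+1}$ as well, and Theorem 4.5 completes the proof. ∎

## 6. Conclusions and future work

Whether the specular loss controls the error is decided by the billiard in the domain. In Lipschitz domains, the uniform penalty of [6] controls the $L^2$ error for all $L^2$ data. On a smooth wall it cannot be replaced by the flux weight, or by any weight $\omega(a)$ that vanishes at grazing. Touching spheres need extra samples near the contacts, and the density $1/\delta$ suffices. For touching rods, no change of sampling distribution is enough, although an a priori bound on the error restores convergence.

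These results concern the loss with exact integrals. We have not estimated quadrature errors, and we do not claim that a particular optimizer finds the divergent networks. Two geometric questions also remain open: to describe without reference to trajectories the domains where $A_m$ is bounded, and to find the least boundary regularity that forces the threshold $3/2$.
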